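\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wsig}{w_{\mathrm{sig}}}
\newcommand{\hG}{\hat G}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof that SGD Finds then Tunes Features in the XOR Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Glasgow's theorem that minibatch SGD, run on both layers of a two-layer ReLU network with the logistic loss, learns the XOR function on the $d$-dimensional hypercube from $d\,\mathrm{polylog}(d)$ samples. While the network is small, we express the gradient of a neuron through the influences of its halfspace. The ordinary Berry--Esseen inequality and the reflection principle then show that SGD finds the features. The rest of training is governed by three scalar inequalities: one for the size of the network, one for its mass outside the signal directions, and one for the margin of a cluster. These hold at every step, whether or not any neuron is aligned with a feature, so no structural invariant has to be maintained. The proof gives population loss $O(1/\log\log d)$ at an explicit deterministic time, and also covers polynomially small initializations.
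\end{abstract}

\section{Introduction}

The XOR function $y=-x_1x_2$ on $\{\pm1\}^d$ is a basic test of whether a neural network can learn features. The neural tangent kernel needs order $d^2$ samples for it, although $\tilde O(d)$ are statistically enough \citep{wei}. \citet{glasgow} proved that a two-layer ReLU network attains $\tilde O(d)$ under unmodified minibatch SGD, with both layers trained together.

That proof, the only one we know of, is long for two reasons. First, the early gradient is a small-ball probability for a Rademacher sum, at a scale where the Berry--Esseen error is as large as the main term. Glasgow develops special limit theorems for perturbed ``well-spread'' vectors, and runs an induction over ``controlled'', ``weakly controlled'' and ``strong'' neurons. Second, once the network is large, she maintains a ``signal-heavy'' invariant. For this, each heavy neuron must be shown to stay aligned, the remaining neurons to stay negligible, and the four margins to stay comparable.

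Here we keep her division of training into two phases and replace this machinery by three observations.
\begin{enumerate}
\item \emph{Near initialization, the ordinary Berry--Esseen inequality is enough.} Its error is additive and the signal grows geometrically. The accumulated error therefore amounts to shifting the initial signal by a constant number of standard deviations, which a constant fraction of the neurons can afford.
\item \emph{Irrelevant coordinates cannot outrun relevant ones.} This is the fact that a Fourier coefficient is bounded by the influence of each of its variables. It lets the reflection principle take over when the Gaussian approximation ends.
\item \emph{The feedback of the noise on itself has a favorable sign.} After averaging over the neurons, the main interaction between their non-signal parts is nonpositive, because the loss is convex. We can thus bound the total non-signal mass without following any neuron's direction.
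\end{enumerate}
No lemma of \citet{glasgow} is assumed. From outside we use only the Berry--Esseen inequality, Hoeffding's inequality and Gaussian concentration.

\subsection{Related Work}

\paragraph{Learning XOR via Neural Networks.}
We owe to \citet{glasgow} the two phases, the split of the first phase into two parts, the notion of the signal component of a neuron, and the comparisons with the gradient at zero output and with a loss derivative that is constant on each cluster. Lemma~\ref{lem:coord} and its pairing argument are also hers; we include the proof. \citet{braun} extend her analysis to Gaussian inputs. They follow the masses of four blocks of neurons, which resemble our margins $\gamma_\mu$, and they retain the signal-heavy invariant. \citet{labonte} add a spurious feature to the Boolean problem, and use a version of her perturbed Berry--Esseen lemma. \citet{abbe} and \citet{kou} learn parities with modified algorithms, namely layer-wise training and sign SGD.

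\paragraph{Influences of Halfspaces.}
\citet{barak} read the initial gradient for a parity from the Fourier coefficients of majority. We use the same identity along the trajectory. That the largest weight of a halfspace forces a proportional influence is due to \citet{mors}, with sharp bounds by \citet{keller}. Lemma~\ref{lem:infl}(b) is an elementary variant, which we prove directly.

\paragraph{Simultaneous Training of Layers.}
Gradient flow preserves the balance between the layers of a homogeneous network \citep{du}, and Lemma~\ref{lem:size} contains a discrete form of this. \citet{boursier} relate the first phase of the XOR problem to the general phenomenon of early alignment.

\subsection{Organization of Paper}
Section~\ref{sec:setup} fixes the model and Section~\ref{sec:result} states the theorem. Section~\ref{sec:overview} outlines the argument, and Section~\ref{sec:discussion} comments on its scope. The complete proof is in the Appendix.

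\subsection{Notation}
For vectors, $\|\cdot\|$, $\|\cdot\|_3$ and $\|\cdot\|_\infty$ are the $\ell_2$, $\ell_3$ and $\ell_\infty$ norms, and $\bar w:=w/\|w\|$. For a function on the hypercube, $\|F\|_2:=(\E_xF(x)^2)^{1/2}$. Asymptotics are for $d\to\infty$, and we abbreviate $L:=\log d$.

\section{Model and Setting}\label{sec:setup}

\subsection{Data}
The input $x$ is uniform on $\{\pm1\}^d$ and its label is $y=y(x):=-x_1x_2$. We write $x=z+\xi$, where $z:=x_1e_1+x_2e_2$. The four values $\mu=\mu_1e_1+\mu_2e_2$ of $z$, with $\mu_1,\mu_2\in\{\pm1\}$, are the \emph{cluster centers}. The two centers with a given label span a line, and the two lines are orthogonal. Training is rotationally invariant, so the choice of basis and of the two relevant coordinates costs no generality.

\subsection{Training}

\paragraph{Model.}
Let $\sigma(u):=\max(u,0)$ and $\sigma'(u):=\one(u>0)$. The network has $p$ neurons $(w,a)\in\mathbb R^d\times\mathbb R$. Writing $\E_\rho$ for the average over them, its output is
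\[
f(x):=\E_\rho\, a\,\sigma(w^Tx).
\]

\paragraph{Initialization.}
Independently for each neuron, $w^{(0)}$ is uniform on the sphere of radius $\alpha$, and $a^{(0)}=\epsilon\alpha$ for an independent uniform sign $\epsilon$. The symbol $\epsilon$ always denotes this \emph{initial} sign.

\paragraph{Minibatch SGD.}
The loss is $\ell(x):=2\log(1+e^{-yf(x)})$. Its derivative with respect to $f(x)$ is $-yg(x)$, where
\[
g(x):=\phi(yf(x)),\qquad \phi(u):=\frac{2}{1+e^u}=1-\tanh(u/2).
\]
Each step draws $m$ fresh samples and moves all parameters by $\eta$ times the negative gradient of the minibatch loss. As in \citet{glasgow}, the gradient is scaled by $p$. With a superscript $+$ for the value after one step,
\begin{equation}\label{eq:update}
w^+=w+\eta a\,\hG(w),\qquad a^+=a+\eta\, w^T\hG(w),
\end{equation}
where $\hG(w)$ is the minibatch average of $y\,g(x)\,\sigma'(w^Tx)\,x$.

\section{Main Result}\label{sec:result}

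\begin{theorem}\label{thm:main}
There is a constant $C\ge2$ with the following property for all large $d$. Let $\theta:=\log^{-C}d$, and suppose that
\[
m\ge d/\theta,\qquad 1/\theta\le p\le d^C,\qquad 0<\eta\le\theta,\qquad \theta/\sqrt p\le\alpha\le\theta .
\]
Then there is a deterministic time $T$, with
\begin{equation}\label{eq:T}
\eta T=\sqrt{\pi/2}\,\log d+2\sqrt2\,\log(1/\alpha)+O(\log\log d),
\end{equation}
such that with probability $1-d^{-\omega(1)}$ the network after $T$ steps satisfies
\[
\E_x\,\ell(x)=O(1/\log\log d).
\]
\end{theorem}

For $\alpha=\theta$ we get $T\le2\log(d)/\eta\le C\log(d)/\eta$, which is Glasgow's theorem. Taking also $\eta=\theta$ and $m=\lceil d/\theta\rceil$, the number of samples is $d\,\mathrm{polylog}(d)$.

\begin{remark}[The initialization scale]\label{rem:scale}
The September 2023 version of \citet{glasgow} gives the scale as $\theta$ in its model and in the restatement that it proves, and as $\theta/\sqrt p$ in the statement in its main text. The two describe the same process if the latter refers to the unnormalized network $\sum_ja_j\sigma(w_j^Tx)$ with unscaled gradients. Theorem~\ref{thm:main} also covers $\alpha=\theta/\sqrt p$ in the normalized network, with $T\le2C\log(d)/\eta$. Under that reading the time constant has to exceed the width exponent: for $p=\lfloor d^C\rfloor$, the loss stays near $2\log 2$ during the first $C\log(d)/\eta$ steps (see the end of Appendix~\ref{app:main}).
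\end{remark}

\section{Proof Overview}\label{sec:overview}

Let $\wsig$ be the orthogonal projection of $w$ onto the line of the two centers with label $\epsilon$, and let $q:=w-\wsig$. Table~\ref{tab} defines the population gradient $G$, its value $G^0$ at zero output, the \emph{noise} $N$, and the four \emph{margins} $\gamma_\mu$. If every neuron had $q=0$ and $a=\epsilon\|w\|$, then $yf(x)$ would equal $\gamma_z$. We also use a nondecreasing upper bound $W$ on the norms of all neurons, called the \emph{size}.

\begin{table}[ht]
\centering
\caption{Notation for the overview and the proofs}\label{tab}
\smallskip
\begin{tabular}{c|c}
\toprule
$G(w):=\E_x[y\,g(x)\,\sigma'(w^Tx)\,x]$ & $G^0(w):=\E_x[y\,\sigma'(w^Tx)\,x]$\\
\midrule
$N:=\E_\rho\|q\|^2$ & $\gamma_\mu:=\frac1{\sqrt2}\,\E_\rho\,\sigma(\wsig^T\mu)^2$\\
\midrule
$\lambda:=1/\sqrt{2\pi}$ & $\tau:=\sqrt2/4$\\
\bottomrule
\end{tabular}
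\end{table}

\subsection{Phase 1}
While the network is small, a step is close to $w\mapsto w+\eta\epsilon\|w\|G^0(w)$. Let the \emph{influence} $I_i=I_i(w)$ be the probability that flipping $x_i$ changes $\sigma'(w^Tx)$. Suppose that $(w_1,w_2)$ lies in the quadrant of a center with label $\epsilon$. Then this step increases $|w_1|$ by $\frac\eta2\|w\|I_2$, increases $|w_2|$ by $\frac\eta2\|w\|I_1$, and moves any other coordinate by at most the smaller of the two amounts.

Near initialization, Berry--Esseen gives $\frac12\|w\|I_i\approx\lambda|w_i|$. Neurons in all four quadrants therefore grow at the same rate $\lambda$, and no neuron grows faster. This brings the signal from $\alpha/\sqrt d$ to $\alpha/\mathrm{polylog}(d)$. Only a polylogarithmic factor is then left to gain, so any constant rate will do, and the reflection principle supplies one. At the end of the phase (Lemma~\ref{lem:phase1}),
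\[
\min_\mu\gamma_\mu\ge\alpha^2\log d\qquad\text{and}\qquad W\le\alpha\,\mathrm{polylog}(d).
\]

\subsection{Phase 2}
From here on we follow only $W$, $N$ and the margins. In continuous time and without sampling error, Lemmas~\ref{lem:size} and~\ref{lem:phase2} read
\[
\dot W\le(\tau+W^2)W,\qquad
\dot N\le O(\min(1,W^2))\,N,\qquad
\dot\gamma_\mu\ge2\tau\gamma_\mu\phi(\gamma_\mu)-O(N+W^3\sqrt N).
\]
While $W$ is small, $N$ stays of order $\alpha^2$, and every margin grows at rate $2\tau$, as fast as $W^2$ can. So all four margins reach $1/\mathrm{polylog}(d)$ before the noise starts to grow. A further time $O(\log\log d)$ makes them large. In that time $N$ gains a factor $\mathrm{polylog}(d)$ whose exponent does not depend on $C$, so it remains negligible if $C$ is large.

Convexity enters in the inequality for $N$. We write $yf=\gamma_z+D+R$, where $D$ is the contribution of the vectors $q$ and $R$ is of second order in them. Then $\dot N=2\E_x[gD]$, and since $\phi$ is decreasing,
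\[
(g-\phi(\gamma_z))(D+R)\le0.
\]
Replacing $g$ by $\phi(\gamma_z)$ therefore costs only the small term $R$. What remains is a direct computation on four clusters.

\section{Conclusion and Discussion}\label{sec:discussion}

The XOR theorem follows from two estimates on the influences of a halfspace and three scalar recursions. We close with two limits of the argument.

\paragraph{Neurons vs Averages.}
We show that the non-signal mass is small on average over the neurons, which is all the loss bound needs. Glasgow's invariant describes the direction of each heavy neuron, and we do not recover that description.

\paragraph{Batch Size and Data.}
As in the original theorem, the batches have size at least $d\,\mathrm{polylog}(d)$ and the inputs are Boolean. Phase 2 depends on there being exactly four clusters. We have made no attempt to keep the exponent $C$ small.

\appendix

\section{Notation and Organization}

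Appendix~\ref{app:aux} collects the auxiliary lemmas, Appendices~\ref{app:one} and~\ref{app:two} treat the two phases, and Appendix~\ref{app:main} proves the theorem.

\paragraph{Conventions.}
Put $\delta:=\theta^{1/3}$, so that $\alpha,\eta\le\delta^3$. The constants $A$ and $K$ below, and those in $O(\cdot)$ and $\Omega(\cdot)$, are absolute and \emph{do not depend on $C$}. We choose $C$ last and then take $d$ large. Hence $\delta$ is smaller than each of the finitely many fixed powers of $1/L$ that we need. We consider only times $t\le L^2/\eta$, and omit the index $t$ when it is clear. For a neuron we write $Z:=w^T\xi$, a symmetric random variable independent of $z$.

The function $\phi$ is decreasing and $\frac12$-Lipschitz, takes values in $(0,2)$, and has $\phi(0)=1$. Bessel's inequality gives $\|\E_x[F(x)x]\|\le\|F\|_2$, so $\|G\|\le2$. Taking maxima over the neurons at time $t$, we define
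\[
\delta_t:=\delta+\sqrt d\,\max\|\hG(w)-G(w)\|_\infty,\qquad \Lambda_t:=\max|\bar w^TG(w)|.
\]
In particular $\|\hG-G\|\le\delta_t$. The size is defined by
\begin{equation}\label{eq:W}
W_0:=\alpha,\qquad W_{t+1}:=(1+\eta\Lambda_t+2\eta\delta_t)\,W_t .
\end{equation}

\paragraph{Classical inequalities.}
We use the following facts \citep{feller,blm}, in which $v$ is a unit vector and $u>0$.
\begin{itemize}
\item \emph{Berry--Esseen.} The distribution function of $v^Tx$ is uniformly within $O(\|v\|_3^3)$ of the standard normal one.
\item \emph{Hoeffding.} If $X_i$ are independent and $|X_i|\le c_i$, then $\Prob[|\sum(X_i-\E X_i)|\ge u]\le2\exp(-u^2/(2\sum c_i^2))$. In particular $\Prob[|v^Tx|\ge u]\le2e^{-u^2/2}$.
\item \emph{Gaussian concentration.} A $1$-Lipschitz function of a standard Gaussian vector is within $u$ of its mean with probability at least $1-2e^{-u^2/2}$.
\end{itemize}

\section{Auxiliary Lemmas}\label{app:aux}

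\subsection{From Gradients to Influences}

\begin{lemma}[Gradient at Zero Output]\label{lem:grad}
For every $w$,
\[
G^0_1=-\tfrac12\sign(w_2)I_2,\qquad G^0_2=-\tfrac12\sign(w_1)I_1,\qquad |G^0_i|\le\tfrac12\min(I_1,I_2)\quad(i\ge3).
\]
Moreover, $\|G^0\|^2\le(I_1+I_2)/4$ and $|w^TG^0|\le\tau\|w\|$.
\end{lemma}

\begin{proof}
Let $h(x):=\sigma'(w^Tx)$ and $\partial h:=\frac12(h|_{x_1=1}-h|_{x_1=-1})$. Then $\partial h$ equals $\frac12\sign(w_1)$ with probability $I_1$ and is zero otherwise. For $i\ge2$ we have $G_i^0=-\E[\partial h\cdot x_2x_i]$. This gives the formula for $G_2^0$ and the bound $|G_i^0|\le I_1/2$. The functions $x_2x_i$ are orthonormal, so it also gives $\sum_{i\ge2}(G_i^0)^2\le I_1/4$. Exchanging the first two coordinates yields the remaining claims about influences.

By the symmetry of $Z$,
\[
w^TG^0=\E[y\,\sigma(w^Tx)]=\tfrac14\big(\E|w_1-w_2+Z|-\E|w_1+w_2+Z|\big).
\]
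Both expectations on the right lie in $[\E|Z|,\ \E|Z|+\sqrt2\|w\|]$, which proves the last claim.
\end{proof}

\begin{lemma}[Influence Estimates]\label{lem:infl}
Let $w\ne0$.
\begin{enumerate}
\item[(a)] For every $i$, we have $\frac12\|w\|I_i=\lambda|w_i|+O(\|w\|_3^3/\|w\|^2)$.
\item[(b)] Let $s:=|w_1|+|w_2|$. If $|w_i|\le2s/3$ for all $i\ge3$, then $\|w\|(I_1+I_2)\ge s/40$.
\end{enumerate}
\end{lemma}

\begin{proof}
By scaling, assume that $\|w\|=1$.

(a) The claim is trivial if $|w_i|\ge\frac12$. Otherwise apply Berry--Esseen to $\sum_{k\ne i}w_kx_k$, whose variance is $1-w_i^2$:
\[
I_i=\Prob\Big[-|w_i|<\sum_{k\neq i}w_kx_k\le|w_i|\Big]=2\lambda|w_i|+O(|w_i|^3)+O(\|w\|_3^3).
\]

(b) If $|Z|<s$, then $\sigma'(w^Tx)$ is not constant as a function of $(x_1,x_2)$. Hence $I_1+I_2\ge\frac12\Prob[|Z|<s]$. We claim that for every real $c$,
\begin{equation}\label{eq:reflect}
\Prob[|Z-c|\le s/6]\le\Prob[|Z|<s].
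\end{equation}
This is immediate for $|c|\le2s/3$, so by symmetry let $c>2s/3$. If $|Z-c|\le s/6$, the partial sums of $Z=\sum_{i\ge3}w_ix_i$ reach or pass the positive level $c/2-s/3$. The first partial sum $S$ to do so has $|S-c/2|\le s/3$, since the steps are at most $2s/3$. Flip all later signs. This map is injective, and it turns $Z$ into $2S-Z$, where $|2S-Z|\le2s/3+s/6<s$. This proves \eqref{eq:reflect}.

By Chebyshev's inequality, $\Prob[|Z|\le2]\ge\frac34$. As $s\le\sqrt2$, the interval $[-2,2]$ is covered by at most $14/s$ intervals of length $s/3$. So \eqref{eq:reflect} gives $\Prob[|Z|<s]\ge3s/56\ge s/20$.
\end{proof}

\subsection{Simultaneous Training of the Two Layers}

Call a neuron \emph{$\mu$-good} if $\epsilon=y(\mu)$ and $\min(\mu_1w_1^{(0)},\mu_2w_2^{(0)})\ge A\alpha/\sqrt d$. The constant $A$ is fixed in Lemma~\ref{lem:1a}.

\begin{lemma}[Concentration]\label{lem:event}
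The following hold with probability $1-d^{-\omega(1)}$.
\begin{enumerate}
\item[\textbf{E1}] $\sum_{t\le L^2/\eta}\eta\delta_t\le3L^2\delta$.
\item[\textbf{E2}] Every neuron has $\|w^{(0)}\|_\infty\le\alpha L/\sqrt d$ and $\|w^{(0)}\|_3^3=O(\alpha^3/\sqrt d)$.
\item[\textbf{E3}] For each center $\mu$, an $\Omega(1)$ fraction of the neurons are $\mu$-good.
\end{enumerate}
\end{lemma}

\begin{proof}
Given the past, each coordinate of $\hG(w)$ is an average of $m\ge d/\delta^3$ independent variables in $[-2,2]$. Hoeffding's inequality and a union bound give $\Prob[\delta_t>2\delta]\le2dp\,e^{-1/(8\delta)}=d^{-\omega(1)}$. Since $\delta_t\le\delta+4\sqrt d$ always, the sum $\sum_t\eta\max(\delta_t-2\delta,0)$ has mean $d^{-\omega(1)}$. By Markov's inequality it is at most $\delta$ with probability $1-d^{-\omega(1)}$, and E1 follows.

Write $w^{(0)}=\alpha\Gamma/\|\Gamma\|$ for a standard Gaussian vector $\Gamma$. The norms $\|\Gamma\|$, $\|\Gamma\|_3$ and $\|\Gamma\|_\infty$ are $1$-Lipschitz, with means $(1-o(1))\sqrt d$, $O(d^{1/3})$ and $O(\sqrt L)$. Gaussian concentration with $u=L/4$ and a union bound over the neurons give E2.

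The neurons are $\mu$-good independently, each with probability tending to $\frac12\Prob[\Gamma_1\ge A]^2>0$. So E3 fails with probability $e^{-\Omega(p)}=d^{-\omega(1)}$.
\end{proof}

\emph{From now on we assume E1--E3. The rest of the proof is deterministic.}

\begin{lemma}[Size and Balance]\label{lem:size}
At every step, every neuron satisfies the following.
\begin{enumerate}
\item[\textbf{S1}] $|a|\le\|w\|\le W$ and $\big|a-\epsilon\|w\|\big|\le\delta W$.
\item[\textbf{S2}] $\big\|w^+-w-\eta\epsilon\|w\|G\big\|\le3\eta\delta_tW$ and $\|w^+-w\|^2\le\eta\delta_tW^2$.
\item[\textbf{S3}] $\|G-G^0\|\le\|f\|_2\le W^2$. Consequently $\Lambda_t\le\min(2,\tau+W^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\eta^2\|\hG\|^2\le\nu_t:=8\eta^2+2(\eta\delta_t)^2$. By E1 and $\eta\le\delta^3$, both $\nu_t\le\eta\delta_t=o(1)$ and $\sum_t\nu_t\le\delta$.

Suppose that $w\neq0$ and $|a|\le\|w\|\le W$, as is true initially. Then $w^+\ne0$. Put $\kappa:=\bar w^T\hG$, so $|\kappa|\le\Lambda_t+\delta_t$. For any vector $v$ we have $0\le\|w+v\|-\|w\|-\bar w^Tv\le\|v\|^2/(2\|w\|)$. Taking $v=\eta a\hG$ and using \eqref{eq:update},
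\[
\|w^+\|\pm a^+=(1\pm\eta\kappa)(\|w\|\pm a)+r,\qquad 0\le r\le\nu_tW,
\]
with the same $r$ for both signs. Both sides are thus nonnegative, so $|a^+|\le\|w^+\|$. Averaging over the two signs and using \eqref{eq:W} gives $\|w^+\|\le W^+$. Choosing the sign $-\epsilon$ shows that $(\|w\|-\epsilon a)/W$, which starts at zero, increases by at most $\nu_t$. This proves S1.

For S2, use $a\hG-\epsilon\|w\|G=a(\hG-G)+(a-\epsilon\|w\|)G$ and $\|w^+-w\|^2\le\nu_tW^2$. For S3, Bessel's inequality gives $\|G-G^0\|\le\|g-1\|_2\le\|f\|_2\le\E_\rho|a|\|w\|\le W^2$. The bound on $\Lambda_t$ then follows from Lemma~\ref{lem:grad}.
\end{proof}

\section{Phase 1}\label{app:one}

\begin{lemma}[Output of Phase 1]\label{lem:phase1}
There are an absolute constant $K\geq 1$ and a deterministic time $T_1$, with $\eta T_1=\sqrt{\pi/2}\,L+O(\log L)$, at which $W\le\alpha L^K$ and $\gamma_\mu\ge\alpha^2L$ for all four centers $\mu$.
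\end{lemma}

\subsection{Phase 1 Gradient Bound}

A coordinate of $G^0$ starts at the scale $1/\sqrt d$, so we need a coordinatewise form of S3.

\begin{lemma}[After Glasgow]\label{lem:coord}
For every neuron and every $i$, we have $|G_i-G_i^0|\le W\,\E_\rho|w_i|+W^2(LI_i+1/d)$.
\end{lemma}

\begin{proof}
Let $F:=\tanh(f/2)$, so that $yg=y-F$. Let $h(x):=\sigma'(w^Tx)$, and let $x'$ be $x$ with coordinate $i$ flipped. Pairing $x$ with $x'$,
\[
|G_i-G^0_i|=|\E[Fhx_i]|\le\E|F(x)-F(x')|+\E\big[|F(x)|\,\one(h(x)\ne h(x'))\big].
\]
For the first term, $|F(x)-F(x')|\le\frac12|f(x)-f(x')|\le W\E_\rho|w_i|$. For the second,
\[
|F(x)|\le|f(x)|\le W^2\big(L+\E_\rho\max(|\bar w^Tx|-L,0)\big),
\]
and by Hoeffding's inequality each maximum has mean at most $2e^{-L^2/2}\le1/d$.
\end{proof}

\subsection{Growth of the Signal}

Let $\beta_t:=(1+\lambda\eta)^t/\sqrt d$, and let $T_a$ be the first time with $\beta_t\ge L^{-9}$. Then $\eta T_a=\sqrt{\pi/2}\,L+O(\log L)\le2L$. For a $\mu$-good neuron, write $u:=\min(\mu_1w_1,\mu_2w_2)$.

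\begin{lemma}[Phase 1a]\label{lem:1a}
For a suitable constant $A$ and all $t\le T_a$, every neuron satisfies
\begin{equation}\label{eq:ind}
W_t\le2\alpha,\qquad\|w-w^{(0)}\|\le\alpha L^{-2},\qquad\|w\|_\infty\le2L\alpha\beta_t,
\end{equation}
and every $\mu$-good neuron satisfies $u\ge\alpha\beta_t$.
\end{lemma}

\begin{proof}
The claims hold at time $0$ if $A\ge1$. Assume \eqref{eq:ind} up to a time $t<T_a$. The one-step estimates below then hold at all times up to $t$, and we sum them to get the claims at time $t+1$.

With $v:=w-w^{(0)}$, E2 and \eqref{eq:ind} give
\[
\|w\|_3^3\le4\|w^{(0)}\|_3^3+4\|v\|_\infty\|v\|^2=O(\alpha^3)\,(d^{-1/2}+L^{-3}\beta_t).
\]
Since $\|w\|\ge\alpha/2$, Lemma~\ref{lem:infl}(a) shows that for every $i$,
\begin{equation}\label{eq:lin}
\tfrac12\|w\|I_i=\lambda|w_i|+O(\alpha)(d^{-1/2}+L^{-3}\beta_t),\qquad\text{and so}\qquad I_i=O(L\beta_t).
\end{equation}
By Lemma~\ref{lem:grad} and S3, every neuron has $\|G\|=O(\sqrt{L\beta_t}+\alpha^2)=O(L^{-4})$. With E1 and $\eta T_a\le 2L$, the sum of $\eta(\max\|G\|+\delta_t)$ over the steps so far is $O(L^{-3})$. By \eqref{eq:W} and \eqref{eq:update}, the first two bounds in \eqref{eq:ind} hold at time $t+1$.

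Next, Lemma~\ref{lem:coord} gives $\|G-G^0\|_\infty=O(\alpha^2L^2\beta_t)$, and Lemma~\ref{lem:grad} gives $\|G^0\|_\infty=O(L\beta_t)$. Also $\|\hG-G\|_\infty\le\delta_t\beta_t$. Together with S1, these imply
\[
\big\|a\hG-\epsilon\|w\|G^0\big\|_\infty=O(\alpha L\delta_t\beta_t).
\]
Put $r_t:=d^{-1/2}+(L^{-3}+L\delta_t)\beta_t$. By Lemma~\ref{lem:grad} and \eqref{eq:lin}, up to additive errors $O(\eta\alpha r_t)$,
\[
w_1^+=w_1-\eta\lambda\epsilon w_2,\qquad w_2^+=w_2-\eta\lambda\epsilon w_1,\qquad|w_i^+|\le|w_i|+\eta\lambda|w_1|\quad(i\ge3).
\]
A $\mu$-good neuron has $-\epsilon=\mu_1\mu_2$. Hence, for all neurons and for $\mu$-good neurons respectively,
\[
\|w^+\|_\infty\le(1+\lambda\eta)\|w\|_\infty+O(\eta\alpha r_t),\qquad u^+\ge(1+\lambda\eta)u-O(\eta\alpha r_t).
\]
Divide by $\alpha\beta_{t+1}$ and sum. Because
\[
\sum_{k<T_a}\frac{\eta r_k}{\beta_{k+1}}\le\frac1\lambda+2L^{-2}+3L^3\delta\le3,
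\]
the errors total at most an absolute constant $A_0$, which does not depend on $A$. At time $t+1$ we therefore have $\|w\|_\infty\le(L+A_0)\alpha\beta_{t+1}$ and $u\ge(A-A_0)\alpha\beta_{t+1}$. Take $A:=A_0+1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phase1}]
Let $T_1:=T_a+\lceil1000\log(L)/\eta\rceil$ and $K:=2001$. From $W_{T_a}\le2\alpha$, $\Lambda_t\le2$ and E1 we get $W_{T_1}\le\alpha L^K$. In particular $W^2\le\delta$ up to time $T_1$. By S2 and S3, each step until then is the ideal step $w\mapsto w+\eta\epsilon\|w\|G^0(w)$ plus an error of norm at most $4\eta\delta_t\alpha L^K$. By E1, the norms of these errors over all $t<T_1$ add up to at most $\alpha L^{-10}$.

Fix a $\mu$-good neuron. When $u>0$, Lemma~\ref{lem:grad} shows that the ideal step adds $\frac\eta2\|w\|I_2$ to $\mu_1w_1$ and adds $\frac\eta2\|w\|I_1$ to $\mu_2w_2$. It changes every other coordinate by at most the smaller of these amounts. So it does not decrease $u$, and it does not increase $|w_i|-u$ for any $i\ge3$.

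By Lemma~\ref{lem:1a}, $u>0$ up to time $T_a$, and $u\ge\alpha L^{-9}$ at that time. By induction, $u\ge\alpha L^{-9}-\alpha L^{-10}>0$ throughout $[T_a,T_1]$. Set $s:=\mu^Tw=|w_1|+|w_2|\ge2u$. Summing the changes of $|w_i|-u$ from time $0$, we find that on $[T_a,T_1]$,
\[
|w_i|\le u+|w_i^{(0)}|+2\alpha L^{-10}\le\tfrac43u\le\tfrac23s\qquad(i\ge3).
\]
Lemma~\ref{lem:infl}(b) applies, so each ideal step in this interval multiplies $s$ by at least $1+\eta/80$. At time $T_1$,
\[
s\ge(1+\eta/80)^{T_1-T_a}\,(2\alpha L^{-9}-2\alpha L^{-10})\ge\alpha L .
\]
Since $\wsig^T\mu=s$ for a $\mu$-good neuron, E3 gives $\gamma_\mu=\Omega(\alpha^2L^2)\ge\alpha^2L$.
\end{proof}

\section{Phase 2}\label{app:two}

The next lemma holds from time $0$ and uses nothing from Phase 1.

\begin{lemma}[Noise and Margins]\label{lem:phase2}
At every step, and for every center $\mu$,
\begin{align}
N^+&\le N+O(\eta)\big(\min(1,W^2)\,N+\delta_tW^2\big),\label{eq:N}\\
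\gamma_\mu^+&\ge\gamma_\mu+2\tau\eta\,\gamma_\mu\phi(\gamma_\mu)-O(\eta)\big(N+W^3\sqrt N+\delta_t(W^2+W^4)\big).\label{eq:gamma}
\end{align}
\end{lemma}

\subsection{Decomposing the Output}

We will use the bounds $N\le W^2$ and $0\le\gamma_\mu\le\sqrt2W^2$. For any neuron, let $s:=\sqrt2\|\wsig\|$. There are two kinds of inputs:
\begin{equation}\label{eq:cases}
\begin{aligned}
y=\epsilon:&\qquad \wsig^Tx=\pm s,&& q^Tx=Z;\\
y=-\epsilon:&\qquad \wsig^Tx=0,&& q^Tx=w^Tx.
\end{aligned}
\end{equation}
On the first kind, $Z$ can change the activation only if $|Z|\ge s$. The cost of this event is measured by
\[
V:=\|w\|\,|Z|\,\one(|Z|\ge s).
\]
Since $\|w\|\le s+\|q\|$, we have $V\le Z^2+\|q\||Z|$. The moments $\E Z^2\le\|q\|^2$ and $\E Z^4\le3\|q\|^4$ now give, for every neuron,
\begin{equation}\label{eq:V}
\E V\le\|V\|_2\le3\|q\|^2 .
\end{equation}

\begin{lemma}\label{lem:decomp}
Let $D(x):=\E_\rho\big[\epsilon y\|w\|\sigma'(w^Tx)\,q^Tx\big]$, and define $R$ by $yf=\gamma_z+D+R$. Then
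\[
\|R\|_2\le4N+\delta W^2,\qquad\|D+R\|_2\le5W\sqrt N+\delta W^2 .
\]
\end{lemma}

\begin{proof}
Replace each $a$ in $yf$ by $\epsilon\|w\|$. By S1 the change has norm at most $\delta W^2$, and by \eqref{eq:cases} the result is
\[
D+\E_\rho\big[\|w\|\,\sigma'(w^Tx)\,\wsig^Tx\big].
\]
In the last average, replace $\sigma'(w^Tx)$ by $\sigma'(\wsig^Tx)$. This changes a neuron's term by at most $\|w\|s\one(|Z|\ge s)\le V$. Then replace $\|w\|$ by $\|\wsig\|$, which changes it by at most $(\|w\|-\|\wsig\|)s\le\|q\|^2$. The average has become $\E_\rho\|\wsig\|\sigma(\wsig^Tz)=\gamma_z$. With \eqref{eq:V}, this proves the first bound. The second follows from $\|D\|_2\le\E_\rho\|w\|\|q\|\le W\sqrt N$ and $N\le W\sqrt N$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:phase2}}

\begin{proof}[Proof of \eqref{eq:N}]
The vector $q$ is a fixed orthogonal projection of $w$, so S2 gives
\[
\|q^+\|^2\le\|q\|^2+2\eta\epsilon\|w\|\,q^TG+7\eta\delta_tW^2 .
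\]
Averaging over the neurons, $N^+\le N+2\eta\,\E_x[gD]+7\eta\delta_tW^2$. We split $\E_x[gD]$ using $g_z:=\phi(\gamma_z)\in(0,1]$.

Since $g=\phi(\gamma_z+D+R)$ and $\phi$ is decreasing, $(g-g_z)(D+R)\le0$ pointwise. Also $|g-g_z|\le\min(2,|D+R|)$. By Lemma~\ref{lem:decomp},
\[
\E_x[(g-g_z)D]\le\|g-g_z\|_2\,\|R\|_2=O\big(\min(1,W^2)\,N+\delta W^2\big).
\]

It remains to bound $\E_x[g_zD]$. Fix a neuron and let $\chi:=\frac12\E[|Z|\one(|Z|\ge s)]$. We sum $g_z\,\epsilon y\,\E_\xi[\sigma'(w^Tx)q^Tx]$ over the four centers $z$, using \eqref{eq:cases}. Each of the two centers with label $\epsilon$ contributes
\[
g_z\,\E[\sigma'(\pm s+Z)Z]=\tfrac12g_z\,\E\big[(\sigma'(\pm s+Z)-\sigma'(\pm s-Z))Z\big]\le\chi .
\]
At the other two centers, $w^Tz=\pm b$ for some $b$. With $g_{\min}:=\min_zg_z$, the convexity of $\sigma$ bounds their joint contribution by
\[
-g_{\min}\,\E[\sigma(b+Z)+\sigma(-b+Z)]\le-2g_{\min}\,\E\sigma(Z)=-g_{\min}\E|Z|\le-2g_{\min}\chi .
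\]
Hence $\E_x[g_zD]\le\frac12(1-g_{\min})\,\E_\rho[\|w\|\chi]$. Now $\|w\|\chi=\frac12\E V\le\frac32\|q\|^2$, and $1-g_{\min}\le\min(1,\frac12\max_\mu\gamma_\mu)\le\min(1,W^2)$. So $\E_x[g_zD]\le\min(1,W^2)N$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:gamma}]
Let $\bar g:=\E_\xi\,g(\mu+\xi)>0$. A neuron with $\wsig^T\mu>0$ has $\epsilon=y(\mu)$ and $w^T\mu=\wsig^T\mu=s$. Note that $\mu^Tx=\pm2$ when $z=\pm\mu$, and $\mu^Tx=0$ otherwise. As $0<g<2$,
\[
\epsilon\,\mu^TG=\tfrac12\E_\xi\big[g(\mu+\xi)\sigma'(s+Z)-g(-\mu+\xi)\sigma'(-s+Z)\big]\ge\tfrac12\bar g-\Prob[|Z|\ge s].
\]
Multiplying by $s\|w\|$ and using $\|w\|\ge s/\sqrt2$ and \eqref{eq:V},
\[
s\,\epsilon\|w\|\,\mu^TG\ge\tau s^2\bar g-3\|q\|^2 .
\]
The function $\sigma^2$ is convex with derivative $2\sigma$. Therefore, by S2,
\[
\gamma_\mu^+\ge\gamma_\mu+\sqrt2\,\E_\rho\big[\sigma(\wsig^T\mu)\,\mu^T(w^+-w)\big]\ge\gamma_\mu+2\tau\eta\,\gamma_\mu\bar g-O(\eta)(N+\delta_tW^2).
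\]
Finally, $|\bar g-\phi(\gamma_\mu)|\le\frac12\E\big[|D+R|\,\big|\,z=\mu\big]\le\|D+R\|_2$. Lemma~\ref{lem:decomp} and $\gamma_\mu\le\sqrt2W^2$ complete the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Since $N_0\le\alpha^2$ and $W$ is nondecreasing, iterating \eqref{eq:N} and using E1 gives
\begin{equation}\label{eq:gronwall}
N_t\le\exp\Big(O(1)\sum_{k<t}\eta\min(1,W_k^2)\Big)\,\big(\alpha^2+O(L^2\delta W_t^2)\big).
\end{equation}
Take $T_1$ and $K$ from Lemma~\ref{lem:phase1}. Define
\[
B_t:=\alpha^2(1+2\tau\eta)^{t-T_1},\qquad T_2:=\min\{t\ge T_1:B_t\ge L^{-4K}\},\qquad T:=T_2+\lceil20K\log(L)/\eta\rceil .
\]
These times are deterministic. For large $C$ we have $\alpha^2<L^{-4K}$ and $\eta(T_2-T_1)=2\sqrt2\log(1/\alpha)+O(\log L)$. Thus \eqref{eq:T} holds. Since $\log(1/\alpha)\le CL/2+C\log L$, also $\eta T\le2CL\le L^2$, so $T$ lies in the range of times covered by our lemmas. Fix a center $\mu$, and write $\gamma_t$ for its margin at time $t$.

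\paragraph{Step 1: the margin reaches $L^{-4K}$ by time $T_2$.}
Summing geometric series over $T_1\le t<T_2$,
\begin{equation}\label{eq:geom}
\sum\eta B_t=O(L^{-4K}),\qquad\sum\eta\,\alpha^2/B_t=O(1).
\end{equation}
By \eqref{eq:W} and $\Lambda_t\le\tau+W_t^2$, one step multiplies $W_t^2/B_t$ by at most $\exp(O(\eta)(W_t^2+\delta_t))$. This ratio is at most $L^{2K}$ at time $T_1$. As long as it stays below $2L^{2K}$, the exponents sum to $o(1)$, by \eqref{eq:geom} and E1. By induction,
\[
W_t^2\le2L^{2K}B_t\qquad(T_1\le t\le T_2).
\]
In particular $W_{T_2}\le1$. Since $W_t\le\alpha L^K$ before $T_1$, we also get $\sum_{t<T_2}\eta W_t^2=o(1)$. So \eqref{eq:gronwall} gives $N_t=O(\alpha^2+L^2\delta W_t^2)$ for $t\le T_2$.

Insert this in \eqref{eq:gamma}, together with $W^3\sqrt N\le W^4$ and $\gamma\phi(\gamma)\ge\gamma-\gamma^2/2\ge\gamma-W^4$. For $T_1\le t<T_2$,
\[
\gamma_{t+1}\ge(1+2\tau\eta)\gamma_t-O(\eta)\big(\alpha^2+L^{2K+2}\delta_tB_t+L^{4K}B_t^2\big).
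\]
Divide by $B_{t+1}$ and sum. By \eqref{eq:geom} and E1 the errors total $O(1)$, while $\gamma_{T_1}/B_{T_1}\ge L$. Hence
\[
\gamma_{T_2}\ge(L-O(1))B_{T_2}\ge L^{-4K}.
\]

\paragraph{Step 2: the margin becomes large by time $T$.}
We have $\eta(T-T_2)=O(\log L)$. So $\Lambda_t\le2$ and E1 give $W_T\le L^{O(1)}$, and \eqref{eq:gronwall} gives $N_t\le L^{O(1)}\delta$ for $t\le T$. These exponents do not depend on $C$. The error terms in \eqref{eq:gamma} over $T_2\le t<T$ therefore add up to at most $L^{O(1)}\sqrt\delta\le L^{-4K-1}$.

Let $\tilde\gamma_t$ be $\gamma_t$ plus the sum of these error terms over the steps $T_2,\dots,t-1$. By \eqref{eq:gamma},
\[
\tilde\gamma_{t+1}\ge\tilde\gamma_t+2\tau\eta\,\gamma_t\phi(\gamma_t).
\]
Thus $\tilde\gamma_t$ is nondecreasing and at least $L^{-4K}$, which implies $(1-1/L)\tilde\gamma_t\le\gamma_t\le\tilde\gamma_t$. Since $\phi(\gamma)\ge e^{-\gamma}$ for $\gamma\ge0$, and $2\tau>0.7$,
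\[
\tilde\gamma_{t+1}\ge\tilde\gamma_t+0.7\,\eta\,\tilde\gamma_te^{-\tilde\gamma_t}.
\]
Let $H:=\log\log L$. While $\tilde\gamma_t\le1$, each step multiplies it by at least $1+\eta/4$, so it passes $1$ within $17K\log(L)/\eta$ steps. While $1\le\tilde\gamma_t\le H$, each step adds at least $0.7\eta He^{-H}=0.7\eta H/\log L$, so it passes $H$ within $2\log(L)/\eta$ further steps. Hence $\gamma_T\ge H-1$, for each of the four centers.

\paragraph{Step 3: the loss.}
The function $u\mapsto2\log(1+e^{-u})$ is $2$-Lipschitz and at most $2e^{-u}$. By Lemma~\ref{lem:decomp}, at time $T$,
\[
\E_x\,\ell(x)\le2e^{1-H}+2\|D+R\|_2\le\frac{2e}{\log L}+L^{O(1)}\sqrt\delta=O\Big(\frac1{\log\log d}\Big).
\]
This holds on the event of Lemma~\ref{lem:event}, which proves Theorem~\ref{thm:main}. \qed

\paragraph{The last claim of Remark~\ref{rem:scale}.}
Let $p=\lfloor d^C\rfloor$ and $\alpha=\theta/\sqrt p$. Since $\tau<0.36$, induction using \eqref{eq:W}, S3 and E1 gives $W_t\le2\alpha e^{0.4\eta t}\le d^{-C/10}$ for $\eta t\le CL$. At all these times $\|f\|_2\le W_t^2=o(1)$, so the population loss is $2\log2+o(1)$.

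\end{document}
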